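# Mini-batch Randomized Coordinate Sampling at the Cost of Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sampling from the Gibbs distribution of a regularized empirical risk, such as the Bayesian Lasso posterior. For $n$ component functions, $d$ coordinates and condition number $\kappa$, the mini-batch randomized block coordinate descent (MRBCD) method of Zhao et al. finds the mode with $\widetilde O(nd+\kappa d)$ partial derivatives of component functions. We ask whether the same budget suffices to draw a sample, and prove that it does. Our method needs no warm start, allows a nonsmooth separable regularizer, and depends polylogarithmically on the target accuracy in relative entropy. Each further sample costs $\widetilde O(\kappa d)$ partial derivatives. The complexity of the first sample is optimal up to logarithmic factors when $n\ge\kappa$. The method gives every coordinate its own mini-batches, so that the estimation error can be converted into the Gaussian noise that a sampler needs anyway.

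## 1 Introduction

A regularized estimator is often reported together with a measure of its uncertainty. Both can be derived from the objective

$$\mathcal P(\theta)=\mathcal F(\theta)+\mathcal R(\theta),\qquad \mathcal F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad \mathcal R(\theta)=\sum_{j=1}^d r_j(\theta_j).\tag{1.1}$$

The estimator minimizes $\mathcal P$, and the posterior has density proportional to $e^{-\beta\mathcal P}$ for an inverse temperature $\beta$. Following Zhao et al. [19], we measure computation by the number of evaluated partial derivatives $\partial_jf_i(\theta)$, which we call queries.

Let $T$ and $L$ be the full and coordinatewise smoothness constants of the $f_i$. Let $\mu$ be the strong convexity constant of $\mathcal F$, and let $\kappa=T/\mu$. Batch coordinate descent minimizes $\mathcal P$ with $\widetilde O(ndL/\mu)$ queries, where $\widetilde O$ hides polylogarithmic factors. The MRBCD method [19] samples both components and coordinates, and corrects its estimates with an exact gradient at a snapshot point. With blocks of size one, it needs $\widetilde O(nd+\kappa d)$ queries. Its analysis uses the fact that the variance of the estimates vanishes with the objective gap. A posterior sample has a gap of order $d/\beta$, so this variance never vanishes for a sampler. Does the MRBCD complexity nevertheless hold at every temperature?

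One line of work on sampling uses random coordinates. Ascolani, Lavenant and Zanella [2] show that the random scan Gibbs sampler mixes in $\widetilde O(dL/\mu)$ updates. Every update involves all $n$ components, which gives the batch complexity $\widetilde O(ndL/\mu)$. The Zig-Zag process with control variates [5] makes the same queries as MRBCD and has the correct invariant law. However, the bound of [15] for Zig-Zag is $\widetilde O(\kappa^2d^{3/2})$ exact partial derivatives from a warm start.

Another line uses random components. Stochastic gradient Langevin dynamics [17] and its variance reduced versions [7, 13] have bounds that are polynomial in the inverse accuracy. For $\mathcal R=0$, Lee, Shen and Tian [14] attain high accuracy with $\widetilde O(\kappa^2d)$ component values once the mode is known. They also attain it with $\widetilde O(n+\kappa\max\{d,\sqrt{nd}\})$ component values and full component gradients. Chen, Chewi, Daskalakis and Rakhlin [8] attain high accuracy from light-tailed stochastic gradients, using a number of full gradients that is polynomial in $d$.

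We propose a mini-batch randomized coordinate sampling (MRCS) method that needs

$$\widetilde O(nd+\kappa d)$$

queries. This is the equivalent of $\widetilde O(n+\kappa)$ component gradients, with no polynomial dependence on the dimension. For example, let $n=\kappa=L/\mu=d$, and charge $d$ queries for a gradient. The bounds of [2, 14] above are then of order $d^3$, whereas ours is of the optimal order $d^2$, up to logarithms. We know of no earlier sampler with this complexity, even for $\mathcal R=0$.

The closest methods are those of [2, 8, 14], and we borrow several ideas.

- We use the Gaussian augmentation of the proximal sampler [9, 14], and decompose entropy along it as in localization schemes [10].
- Our rejection step uses Poisson thinning [4]. Rejection from stochastic gradients also underlies [8].
- Counting gradient noise toward the thermal noise goes back at least to [1].
- Nested snapshots appear in optimization [20], and our recursion loses only a logarithm for the same reason as that of Karger and Stein [12].

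The new ingredients are a recursion in which a noisy gradient becomes the exact snapshot gradient of the next level, and a bound on the non-Gaussian part of the mini-batch error that vanishes with the relative entropy.

## 2 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $\theta_{-j}$ for $\theta$ without its $j$-th entry. The projection of $x$ onto $[-B,B]$ is $\mathrm{clip}_B(x)$, and $D_V(x,y)=V(x)-V(y)-\nabla V(y)^\top(x-y)$. For a random vector $\theta$, $\mathrm{KL}(\theta\|\pi)$ is the relative entropy of its law with respect to $\pi$.

Multiplying $\mathcal P$ by $\beta$ does not change $\kappa$. We therefore take $\beta=1$ and $\pi\propto e^{-\mathcal P}$.

**Assumption 2.1.** *Each $f_i$ is convex, and $\nabla f_i$ is $T$-Lipschitz.*

**Assumption 2.2.** *$\mathcal F$ is $\mu$-strongly convex.*

**Assumption 2.3.** *Each $r_j:\mathbb R\to\mathbb R$ is a known convex function. For a strongly convex quadratic $q$, we can minimize $q+r_j$, and we can integrate and sample $e^{-q-r_j}$ on half-lines.*

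The operations in Assumption 2.3 need no queries. For the $\ell_1$ penalty they involve only truncated Gaussians.

We use four known inequalities. Let $p\propto e^{-V}$, where $V$ is finite and $a$-strongly convex, and let $\nu$ be any probability measure.

**(I1)** [3, 6] We have $\mathrm{KL}(\nu\|p)\le\frac1{2a}\mathbb E_\nu\|\nabla\log(\nu/p)\|^2$. Every $1$-Lipschitz $g$ satisfies $p(|g-\mathbb E_pg|>t)\le2e^{-at^2/2}$.

**(I2)** [6, 11] The infimum of $\mathbb E D_V(\theta,\theta^*)$ over couplings of $\theta\sim\nu$ and $\theta^*\sim p$ is at most $\mathrm{KL}(\nu\|p)$. In particular, $W_2^2(\nu,p)\le2\,\mathrm{KL}(\nu\|p)/a$.

**(I3)** [9] We have $\mathrm{KL}\big(\nu*N(0,tI)\,\|\,p*N(0,tI)\big)\le\mathrm{KL}(\nu\|p)/(1+at)$.

**(I4)** [2] Let $V=U+\mathcal R$, where $U$ is $a$-strongly convex with $A$-Lipschitz gradient and $\mathcal R$ is convex and separable. Then

$$\sum_{j=1}^d\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid\theta_{-j})\,\|\,p(\cdot\mid\theta_{-j})\big)\ge\frac aA\,\mathrm{KL}(\nu\|p).$$

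Given a target accuracy $\epsilon\in(0,1)$, we set

$$\ell=\lceil C\log(2d\kappa/\epsilon)\rceil,\qquad H=\lceil\log_2(\ell\kappa)\rceil,\qquad\delta=e^{-\ell/2},\qquad\xi=\frac1{48\ell^2}.$$

The universal constant $C$ is chosen large enough that

$$\ell\ge512,\qquad2\le H\le\ell/2,\qquad200\,\ell d\kappa^2e^{-\ell}\le\delta,\qquad90\,\ell^2\kappa\delta\le\epsilon/2.\tag{2.1}$$

## 3 Method

The benefit of sampling both components and coordinates is already visible in the naive MRBCD-I method of [19]. Let $\mathcal R=0$ and $f_i(\theta)=\frac12\theta^\top A\theta-z_i^\top\theta$, where the $z_i$ have mean zero and covariance $\Sigma$. An update of coordinate $j$ with step size $\eta_j$ and mini-batch size $b$ maps the second moment matrix $A^{-1}$ to

$$A^{-1}+\big(\eta_j^2A_{jj}+\eta_j^2\Sigma_{jj}/b-2\eta_j\big)e_je_j^\top.$$

Hence the constant step sizes $\eta_j=2/(A_{jj}+\Sigma_{jj}/b)$ preserve the covariance of $\pi$, whatever the off-diagonal entries of $\Sigma$ are. For stochastic gradient descent, the corresponding result of [16] uses a full matrix preconditioner. This calculation concerns only second moments of quadratic models. We need three modifications to obtain a general sampler.

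### 3.1 Univariate Draws from Stochastic Slopes

We first replace the proximal step by an exact univariate draw. Let $\psi$ be a known $B^2$-strongly convex function with minimizer $u_0$. Let $Y(v)\in[-B,B]$ be a random slope that we can simulate at any $v$. Algorithm 1 samples the density proportional to

$$\exp\Big(-\psi(u)-\int_{u_0}^u\mathbb EY(v)\,dv\Big).\tag{3.1}$$

**Algorithm 1** $\mathrm{Draw}(\psi,B,Y)$. Poisson thinning produces the correct acceptance probability without computing $\mathbb EY$.

1. Sample $u$ from the density proportional to $\exp(-\psi(u)+B|u-u_0|)$.
2. Sample a Poisson process of rate $2B$ on the segment between $u_0$ and $u$.
3. At each point $v$, simulate a fresh $Y(v)$. Mark the point with probability $\frac12+\mathrm{sign}(u-u_0)\frac{Y(v)}{2B}$.
4. Return $u$ if no point is marked. Otherwise return to step 1.

### 3.2 Mini-batch Gradients with Gaussian Noise

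For $a\ge\mu$ and $c\in\mathbb R^d$, define

$$U_{a,c}(\theta)=\mathcal F(\theta)+\frac{a-\mu}2\|\theta\|^2-c^\top\theta,\qquad\pi_{a,c}\propto e^{-U_{a,c}-\mathcal R}.$$

Then $U_{a,c}$ is $a$-strongly convex, and $\pi_{\mu,0}=\pi$. We call $a$ the level and $c$ the tilt. A snapshot is a pair $(\widetilde\theta,\widetilde g)$ with $\widetilde g=\nabla U_{a,c}(\widetilde\theta)$. Given a snapshot, Algorithm 2 approximately samples $N(\nabla U_{a,c}(\theta),aI)$.

**Algorithm 2** $\mathrm{Grad}(a,\theta,\widetilde\theta,\widetilde g)$. All mini-batches are sampled with replacement, and no two coordinates share one.

Set $b_0=\lceil1536\,\ell^2T/a\rceil$. For each $j$, let $X_j=\partial_jf_i(\theta)-\partial_jf_i(\widetilde\theta)$ with $i$ uniform, and proceed as follows.

1. Let $\widehat v_j$ be the mean of $b_0$ copies of $X_j^2$. Set $b_j=b_0+\lceil8\ell\widehat v_j/a\rceil$.
2. Let $m_j$ be the mean of $b_j$ fresh copies of $X_j$.
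3. Set $u_j=\mathrm{Draw}\big((\cdot-m_j)^2/(2a),\,a^{-1/2},\,Y\big)$. Each simulation of $Y$ takes the mean $\overline X_j$ of $b_j$ fresh copies of $X_j$ and returns $-\mathrm{clip}_{\sqrt a}(\overline X_j-m_j)/a$.

Return $G=\widetilde g+(a-\mu)(\theta-\widetilde\theta)+u$.

### 3.3 MRCS with Nested Snapshots

If $\theta\sim\pi_{a,c}$ and $y\sim N(\theta,I/a)$, then the conditional law of $\theta$ given $y$ is $\pi_{2a,c+ay}$. For any vector $G$,

$$y=\theta+\frac{\nabla U_{a,c}(\theta)-G}a\quad\Longleftrightarrow\quad G=\nabla U_{2a,c+ay}(\theta).\tag{3.2}$$

Thus sampling $G\sim N(\nabla U_{a,c}(\theta),aI)$ amounts to sampling $y\sim N(\theta,I/a)$. We never learn $y$, and we do not need to. By (3.2), the pair $(\theta,G)$ is an *exact* snapshot for the conditional law, obtained without a pass over the data. We can therefore recurse until the target is well conditioned, and then update one coordinate at a time.

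**Algorithm 3** Mini-batch Randomized Coordinate Sampling. Only the outer loop calculates exact gradients.

*Outer loop.* Given $\widetilde\theta^{(0)}$, for $s=1,2,\dots$:

1. Set $\theta=\widetilde\theta=\widetilde\theta^{(s-1)}$ and $\widetilde g=\nabla\mathcal F(\widetilde\theta)$.
2. Repeat $12H$ times: $\theta\leftarrow\mathrm{Step}(\mu,\theta,\widetilde\theta,\widetilde g)$.
3. Set $\widetilde\theta^{(s)}=\theta$.

$\mathrm{Step}(a,\theta,\widetilde\theta,\widetilde g)$ computes $G=\mathrm{Grad}(a,\theta,\widetilde\theta,\widetilde g)$ and returns $\mathrm{Cycle}(2a,\theta,G)$.

$\mathrm{Cycle}(a,\widetilde\theta,\widetilde g)$ starts from $\theta=\widetilde\theta$, performs the following updates, and returns $\theta$.

- If $a<\ell T$, repeat twice: $\theta\leftarrow\mathrm{Step}(a,\theta,\widetilde\theta,\widetilde g)$.
- If $a\ge\ell T$, repeat $12d$ times: sample $j$ uniformly and set $\theta_j\leftarrow\theta_j+\mathrm{Draw}(\psi,\sqrt{a-\mu},Y)$. Here

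$$\psi(u)=\big[\widetilde g_j+(a-\mu)(\theta_j-\widetilde\theta_j)\big]u+\tfrac{a-\mu}2u^2+r_j(\theta_j+u),$$

$$Y(v)=\mathrm{clip}_{\sqrt{a-\mu}}\big(\partial_jf_i(\theta+ve_j)-\partial_jf_i(\widetilde\theta)\big)\quad\text{with a fresh uniform }i.$$

The levels visited are $\mu,2\mu,\dots,2^H\mu$, and only the last one satisfies $a\ge\ell T$.

## 4 Theory

We begin with the counterpart of the variance lemma of [19]. Fix $(a,c)$, let $\widehat\theta$ be the mode of $\pi_{a,c}$, and let $M=T\sqrt{2\ell/a}$. Define

$$\mathcal V(\theta)=\frac1{4Tn}\sum_i\|\nabla f_i(\theta)-\nabla f_i(\widehat\theta)\|^2,\qquad\mathcal E(\theta)=\frac1{4Tn}\sum_{i,j}\Big(\big|\partial_jf_i(\theta)-\mathbb E_{\pi_{a,c}}\partial_jf_i\big|-M\Big)_+^2.$$

**Lemma 4.1.** *Every random vector $\theta$ satisfies*

$$\mathbb E\mathcal V(\theta)\le\mathrm{KL}(\theta\|\pi_{a,c})+d,\qquad\mathbb E\mathcal E(\theta)\le\mathrm{KL}(\theta\|\pi_{a,c})+\delta.$$

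The proof is in Appendix A. The total variance $\mathcal V$ does not vanish at equilibrium, but it only determines the mini-batch sizes. The error of the sampler is governed by the excess $\mathcal E$, which becomes negligible as the relative entropy decreases.

### 4.1 A Single Sample

**Theorem 4.2.** *Suppose that Assumptions 2.1–2.3 hold, and that $K^{(0)}=\mathrm{KL}(\widetilde\theta^{(0)}\|\pi)$ is finite. Then Algorithm 3 satisfies*

$$\mathrm{KL}(\widetilde\theta^{(s)}\|\pi)\le2^{-s}K^{(0)}+\epsilon/2.$$

*Each outer iteration makes $nd+O\big(\kappa H^2\ell\,(d\ell+K^{(0)})\big)$ queries in expectation.*

The proof is in Appendix B, and its outline is as follows. Conditioning on $y$ retains about half of the relative entropy. If the next level removes a fraction $\alpha$ of what it receives, then two steps remove a fraction at least $\alpha-\alpha^2$. The fraction removed at the top is therefore of order $1/H$. Each level has twice as many calls as the previous one, and its bound on the cost per call is half as large.

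To initialize, we take a point $\bar\theta$ and sample $\widetilde\theta^{(0)}$ from the product density

$$\nu_0(\theta)\propto\exp\Big(-\nabla\mathcal F(\bar\theta)^\top\theta-\frac T2\|\theta-\bar\theta\|^2-\mathcal R(\theta)\Big).\tag{4.1}$$

**Corollary 4.3.** *Suppose that Assumptions 2.1–2.3 hold, and that we are given a point with objective gap at most $\Delta$. Then we can generate $\theta$ with $\mathrm{KL}(\theta\|\pi)\le\epsilon$ using an expected number of queries of order*

$$(nd+\kappa d)\log\Big(2+\frac\Delta d\Big)+nd\log\frac{2d\kappa}\epsilon+\kappa d\log^5\frac{2d\kappa}\epsilon.$$

The proof is in Appendix C.

**Remark 4.4** (Optimality). Any method with $\epsilon\le1/8$ needs $\Omega(nd)$ expected queries. Start it at the origin with $f_i=\frac\mu2\|\theta\|^2$ for all $i$. Subtracting $10n\sqrt\mu\,\theta_j$ from one $f_i$ changes only the answers to the pair $(i,j)$, and moves $\pi$ by more than $0.99$ in total variation. By Pinsker's inequality, both outputs are within $1/4$ of their targets. Hence every pair is queried on the first instance with probability at least $0.49$. Corollary 4.3 is therefore optimal up to logarithms when $n\ge\kappa$.

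### 4.2 Many Samples

Once the snapshot is an accurate sample, it never needs to be refreshed.

**Corollary 4.5.** *In the setting of Corollary 4.3, we can generate $\theta^1,\dots,\theta^N$ with $\mathrm{KL}\big((\theta^1,\dots,\theta^N)\,\|\,\pi^{\otimes N}\big)\le\epsilon$ using $\widetilde O(nd+N\kappa d)$ expected queries.*

The proof is also in Appendix C.

**Remark 4.6** (Scope). Our bounds count queries, as in [19]. They yield savings in arithmetic when a partial derivative is cheaper than a component gradient, for instance when each $f_i$ is a sum of local interactions. For a dense linear model, one query still requires an inner product. We have not optimized the constants or logarithms, and we do not claim optimality for $\kappa>n$.

## References

[1] S. Ahn, A. Korattikara, and M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. In *ICML*, 2012.

[2] F. Ascolani, H. Lavenant, and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

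[3] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] A. Beskos, O. Papaspiliopoulos, and G. O. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 2006.

[5] J. Bierkens, P. Fearnhead, and G. O. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Annals of Statistics*, 2019.

[6] S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 2000.

[7] N. Chatterji, N. Flammarion, Y.-A. Ma, P. Bartlett, and M. Jordan. On the theory of variance reduction for stochastic gradient Monte Carlo. In *ICML*, 2018.

[8] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv preprint, 2026.

[9] Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. In *COLT*, 2022.

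[10] Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. In *FOCS*, 2022.

[11] D. Cordero-Erausquin. Transport inequalities for log-concave measures, quantitative forms, and applications. *Canadian Journal of Mathematics*, 2017.

[12] D. R. Karger and C. Stein. A new approach to the minimum cut problem. *Journal of the ACM*, 1996.

[13] Y. Kinoshita and T. Suzuki. Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. In *NeurIPS*, 2022.

[14] Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In *COLT*, 2021.

[15] J. Lu and L. Wang. Complexity of zigzag sampling algorithm for strongly log-concave distributions. *Statistics and Computing*, 2022.

[16] S. Mandt, M. D. Hoffman, and D. M. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.

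[17] M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. In *ICML*, 2011.

[18] L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 2014.

[19] T. Zhao, M. Yu, Y. Wang, R. Arora, and H. Liu. Accelerated mini-batch randomized block coordinate descent method. In *NIPS*, 2014.

[20] D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *JMLR*, 2020.

## A Proof of Lemma 4.1

Convexity and smoothness of the $f_i$ give

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2T\,D_{\mathcal F}(x,y).\tag{A.1}$$

Let $V=U_{a,c}+\mathcal R$ and $\theta^*\sim\pi_{a,c}$. The map $x\mapsto(|x|-M)_+$ is $1$-Lipschitz. Thus (A.1) and $(x+y)^2\le2x^2+2y^2$ imply

$$\mathcal V(\theta)\le2\mathcal V(\theta^*)+D_{\mathcal F}(\theta,\theta^*),\qquad\mathcal E(\theta)\le2\mathcal E(\theta^*)+D_{\mathcal F}(\theta,\theta^*).$$

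Since $V-\mathcal F$ is convex, $D_{\mathcal F}\le D_V$. By (I2), it suffices to show that $2\mathbb E\mathcal V(\theta^*)\le d$ and $2\mathbb E\mathcal E(\theta^*)\le\delta$.

The optimality of $\widehat\theta$ gives $D_{\mathcal F}(\theta^*,\widehat\theta)\le V(\theta^*)-V(\widehat\theta)$. By (A.1), convexity and integration by parts,

$$2\mathbb E\mathcal V(\theta^*)\le\mathbb E\big[V(\theta^*)-V(\widehat\theta)\big]\le\mathbb E\,\nabla V(\theta^*)^\top(\theta^*-\widehat\theta)=d.$$

For a $1$-Lipschitz $g$ under any $a$-strongly log-concave law, (I1) gives

$$\mathbb E\big(|g-\mathbb Eg|-\sqrt{2\ell/a}\big)_+^2\le\int_0^\infty4t\,e^{-\ell-at^2/2}\,dt=\frac{4e^{-\ell}}a.\tag{A.2}$$

Taking $g=\partial_jf_i/T$ yields $2\mathbb E\mathcal E(\theta^*)\le2d\kappa e^{-\ell}\le\delta$. ∎

## B Proof of Theorem 4.2

We say that level $a$ is $(\alpha,\omega)$-contractive if, for every fixed $c$ and every random $\widetilde\theta$,

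$$\mathrm{KL}\big(\mathrm{Cycle}(a,\widetilde\theta,\nabla U_{a,c}(\widetilde\theta))\,\big\|\,\pi_{a,c}\big)\le(1-\alpha)\,\mathrm{KL}(\widetilde\theta\|\pi_{a,c})+\omega.$$

We need three lemmas, which are proved in Appendices D–F.

**Lemma B.1.** *Algorithm 1 returns an exact sample from (3.1). It simulates $Y$ at most $3e^3$ times in expectation.*

**Lemma B.2.** *Fix $\theta$ and a snapshot for $\pi_{a,c}$, where $a<\ell T$. Conditional on $(b_j,m_j)_{j\le d}$, the output of Algorithm 2 has law $N(\nabla U_{a,c}(\theta)+\zeta,\,aI)$, where*

$$\mathbb E\|\zeta\|^2/a\le\xi\big(\mathcal E(\theta)+\mathcal E(\widetilde\theta)\big)+\delta.$$

*The expected number of queries is $O\big(\frac Ta[d\ell^2+\ell\mathcal V(\theta)+\ell\mathcal V(\widetilde\theta)]\big)$.*

**Lemma B.3.** *Level $2^H\mu$ is $(1/2,\delta)$-contractive. A call to Cycle at this level makes $O(d)$ expected queries.*

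**One step.** Suppose that level $2a$ is $(\alpha,\omega)$-contractive, with $1/\ell\le\alpha\le1/2$. Then $\xi\le\alpha^2/48$. Fix $c$, and let $(\theta,\widetilde\theta)$ have any joint law. Let $\theta^+$ be the output of Step, define $y$ by (3.2), and write

$$K=\mathrm{KL}(\theta\|\pi_{a,c}),\qquad\widetilde E=\mathbb E\mathcal E(\widetilde\theta),\qquad Z=\mathbb E\|\zeta\|^2/a.$$

Lemmas 4.1 and B.2 give $Z\le\xi(K+\delta+\widetilde E)+\delta$. Moreover, $y=\theta-\zeta/a+w$, where $w\sim N(0,I/a)$ is independent of $(\theta,\zeta)$.

We compare $(\theta,y)$ with the reference law $\pi_{a,c}(d\theta)\,N(\theta,I/a)(dy)$. Let $K_{\theta,y}$ be the joint relative entropy, and let $K_y$ be that of the $y$-marginals. The chain rule and convexity give

$$K_{\theta,y}\le K+Z/2.\tag{B.1}$$

To bound $K_y$, let $\gamma=\alpha/4$. Split $w=w_1+w_2$ into independent Gaussians with covariances $(1-\gamma)I/a$ and $\gamma I/a$. Apply (I3) to $\theta+w_1$. Then apply the chain rule and convexity to the addition of $w_2-\zeta/a$. This gives

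$$K_y\le\frac K{2-\gamma}+\frac Z{2\gamma}\le\frac{1+\gamma}2K+\frac Z{2\gamma}.\tag{B.2}$$

The inner call uses only its arguments and fresh randomness. By (3.2), conditional on $y$, it is a call to Cycle with the fixed tilt $c+ay$. The relative entropy of its input with respect to $\pi_{2a,c+ay}$ has mean $K_{\theta,y}-K_y$. Contractivity, the chain rule and data processing therefore give

$$\mathrm{KL}(\theta^+\|\pi_{a,c})\le K_y+(1-\alpha)(K_{\theta,y}-K_y)+\omega=(1-\alpha)K_{\theta,y}+\alpha K_y+\omega.$$

Put $q=1-\alpha/2+\alpha^2/8$. Substituting (B.1) and (B.2), we obtain

$$\mathrm{KL}(\theta^+\|\pi_{a,c})\le qK+3Z+\omega\le(q+3\xi)K+3\xi\widetilde E+4\delta+\omega.\tag{B.3}$$

Note that $q+6\xi\le1-\alpha/4$.

**The recursion.** In a call to Cycle at level $a$, let $K_0,K_1,K_2$ be the relative entropies after zero, one and two steps. Lemma 4.1 gives $\widetilde E\le K_0+\delta$. Applying (B.3) twice,

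$$K_1\le(q+6\xi)K_0+5\delta+\omega,\qquad K_2\le(q^2+12\xi)K_0+10\delta+2\omega.\tag{B.4}$$

Since $q^2\le1-\alpha+\alpha^2/2$, level $a$ is $(\alpha-\alpha^2,\,2\omega+10\delta)$-contractive. Define

$$\alpha_h=\frac1{2h+2},\qquad\omega_h=(11\cdot2^h-10)\delta.$$

Then $\alpha_h-\alpha_h^2\ge\alpha_{h+1}$, and $\alpha_h\ge1/\ell$ for $h\le H-1$. By Lemma B.3 and induction, level $2^{H-h}\mu$ is $(\alpha_h,\omega_h)$-contractive for $0\le h\le H-1$.

**The outer loop.** Apply (B.3) at level $\mu$, with $\alpha=1/(2H)$ and $\omega=\omega_{H-1}$. Let $K_m$ now denote the relative entropy after $m$ steps with the same snapshot. Summing the geometric series and using $H2^H\le\ell^2\kappa$, we get

$$K_m\le e^{-m/(8H)}K_0+\widetilde E/4+44\,\ell^2\kappa\delta.\tag{B.5}$$

For $m=12H$ and $\widetilde E\le K_0+\delta$, the right side is at most $K_0/2+45\ell^2\kappa\delta$. Iterating over $s$ and using (2.1) proves the entropy bound.

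**The number of queries.** We measure the relative entropies and excesses in each nested call with respect to that call's own target, conditional on the tilts of the call and its ancestors. We then average over those tilts. The inequalities above are affine in these quantities, so they also hold for the averages.

By (B.5) and the entropy bound, the relative entropies of the iterate and the snapshot, as well as $\widetilde E$, are $O(K^{(0)}+1)$ at level $\mu$. Suppose that these three quantities are at most $x$ in some call to Step. By (B.1), the input to its inner Cycle has mean relative entropy at most $(1+2\xi)x+\delta$. By (B.4), Lemma 4.1 and (2.1), the three quantities are at most $(1+2\xi)x+1$ in both steps of that Cycle. Since $(1+2\xi)^H\le2$, they are $O(K^{(0)}+H)$ in every call.

Lemmas 4.1 and B.2 now bound the expected cost of Grad at level $a$ by $O\big(\frac Ta\ell(d\ell+K^{(0)})\big)$. One step at level $\mu$ generates $a/\mu$ such calls for each $a=\mu,\dots,2^{H-1}\mu$. It also generates $2^{H-1}\le\ell\kappa$ calls to Cycle at the last level. Its expected cost is thus

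$$O\big(\kappa H\ell\,(d\ell+K^{(0)})\big).\tag{B.6}$$

An outer iteration consists of one exact gradient and $12H$ such steps. ∎

## C Proofs of Corollaries 4.3 and 4.5

*Proof of Corollary 4.3.* Variance reduced proximal methods [18, 19] reduce the expected objective gap by a constant factor with $O(nd+\kappa d)$ queries. The first term of the claimed bound therefore pays for a point $\bar\theta$ whose gap $g=\mathcal P(\bar\theta)-\min\mathcal P$ satisfies $\mathbb Eg\le d$.

We have $\nu_0\propto e^{-Q}$, where

$$Q(\theta)=\mathcal F(\bar\theta)+\nabla\mathcal F(\bar\theta)^\top(\theta-\bar\theta)+\tfrac T2\|\theta-\bar\theta\|^2+\mathcal R(\theta)\ge\mathcal P(\theta).$$

Hence $\mathrm{KL}(\nu_0\|\pi)\le\log\big(\int e^{-\mathcal P}/\int e^{-Q}\big)$. Strong convexity of $\mathcal F$ and convexity of $\mathcal R$ give

$$Q\big(\bar\theta+(\theta-\bar\theta)/\kappa\big)\le(1-1/\kappa)\mathcal P(\bar\theta)+\mathcal P(\theta)/\kappa\le\mathcal P(\theta)+g.$$

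A change of variables yields $\int e^{-Q}\ge\kappa^{-d}e^{-g}\int e^{-\mathcal P}$. By convexity of the relative entropy,

$$K^{(0)}\le\mathbb E\,\mathrm{KL}(\nu_0\|\pi)\le d\log\kappa+d\le d\ell.$$

Now apply Theorem 4.2 with $s=\lceil\log_2(2d\ell/\epsilon)\rceil=O(\ell)$, and use $H\le\ell$. ∎

*Proof of Corollary 4.5.* Choose all parameters for the accuracy $\epsilon'=\epsilon/N$. Generate $\bar\theta$ and $\widetilde\theta=\widetilde\theta^{(s)}$ as above, and compute $\nabla\mathcal F(\widetilde\theta)$. For each sample, draw a fresh point from $\nu_0$ and perform $12Hs$ steps at level $\mu$ with this snapshot.

Conditional on $(\bar\theta,\widetilde\theta)$, the outputs are independent, and (B.5) holds with $\widetilde E=\mathcal E(\widetilde\theta)$. The conditional relative entropy of each output therefore has mean at most

$$4^{-s}d\ell+(\epsilon'+\delta)/4+44\,\ell^2\kappa\delta\le\epsilon'.$$

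Additivity and convexity bound the joint relative entropy by $N\epsilon'$. The derivation of (B.6) applies to these steps with $K^{(0)}=O(d\ell)$. Each sample thus costs $O(\kappa d\ell^5)$ expected queries. ∎

## D Proof of Lemma B.1

Given $u$, the number of marked points is Poisson with mean $B|u-u_0|+\int_{u_0}^u\mathbb EY(v)\,dv$. Multiplying the proposal density by the probability that this number is zero gives (3.1).

Let $z=B|u-u_0|$ for a proposal $u$. The function $\psi(u)-\frac{B^2}2(u-u_0)^2$ is convex and is minimized at $u_0$. Hence the density of $z$ on $[0,\infty)$ is $e^{z-z^2/2}$ times a nonincreasing function. It follows that $z$ is stochastically dominated by $N(1,1)$ conditioned to be positive, so $\mathbb Ez\le3/2$.

A trial uses $2\mathbb Ez\le3$ simulations in expectation. It succeeds with probability at least $\mathbb Ee^{-2z}\ge e^{-3}$. Wald's identity completes the proof. ∎

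## E Proof of Lemma B.2

Condition on all $(b_j,m_j)$. The $u_j$ are then independent, because they use independent mini-batches. By Lemma B.1, $u_j$ is Gaussian with variance $a$ and mean $m_j+\mathbb E[\mathrm{clip}_{\sqrt a}(\overline X_j-m_j)\mid b_j,m_j]$. Without clipping, this mean would be $\partial_j\mathcal F(\theta)-\partial_j\mathcal F(\widetilde\theta)$. Thus $G$ has the stated form, and Jensen's inequality gives

$$\mathbb E\zeta_j^2\le\mathbb E\big(|\overline X_j-m_j|-\sqrt a\big)_+^2.$$

Write $X_j=X_j'+X_j''$, where $X_j'=\mathrm{clip}_{2M}(X_j)$. The triangle inequality around $\mathbb E_{\pi_{a,c}}\partial_jf_i$ gives

$$\sum_j\mathbb E_i(X_j'')^2\le8T\big(\mathcal E(\theta)+\mathcal E(\widetilde\theta)\big).\tag{E.1}$$

Split $\overline X_j-m_j=S'+S''$ accordingly. Then $|S'|\le4M$ and $\mathbb E(S'')^2\le2\mathbb E_i(X_j'')^2/b_0$. Therefore

$$\mathbb E\zeta_j^2\le\frac4{b_0}\mathbb E_i(X_j'')^2+32M^2\,\mathbb P(|S'|>\sqrt a).\tag{E.2}$$

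Let $v=\mathbb E_i(X_j')^2$. Given $b_j$, the variable $S'$ is a mean of $b_j$ independent centered variables, each bounded by $4M$ and of variance at most $2v$. Since $M\sqrt a=T\sqrt{2\ell}$, Bernstein's inequality gives

$$\mathbb P(|S'|>\sqrt a\mid b_j)\le2\exp\Big(-\frac{ab_j}{4v+4T\sqrt\ell}\Big).$$

The right side is at most $2e^{-\ell}$ if $v\le T$, and also if $\widehat v_j\ge v/2$. Suppose that $v>T$. Since $X_j^2\ge(X_j')^2$ and $(X_j')^2\le4M^2$, the multiplicative Chernoff bound gives

$$\mathbb P(\widehat v_j<v/2)\le\exp\Big(-\frac{b_0v}{32M^2}\Big)\le e^{-\ell}.$$

In all cases, $\mathbb P(|S'|>\sqrt a)\le3e^{-\ell}$. Summing (E.2) over $j$ and using (E.1), we obtain

$$\frac{\mathbb E\|\zeta\|^2}a\le\frac{32T}{ab_0}\big(\mathcal E(\theta)+\mathcal E(\widetilde\theta)\big)+192\,\ell d\kappa^2e^{-\ell}.$$

The bias bound follows from the choice of $b_0$ and (2.1).

By Lemma B.1, coordinate $j$ uses $O(\mathbb Eb_j)$ expected queries. Since $a<\ell T$, we have $b_0+1=O(\ell^2T/a)$. Finally,

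$$\sum_j\mathbb E\widehat v_j=\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f_i(\widetilde\theta)\|^2\le8T\big(\mathcal V(\theta)+\mathcal V(\widetilde\theta)\big),$$

which gives the query bound. ∎

## F Proof of Lemma B.3

The query bound follows from Lemma B.1. Fix $c$, and let $K_t$ be the relative entropy after $t$ coordinate updates. We may assume that $K_0<\infty$, and inductively that $K_t<\infty$.

Consider the next update when coordinate $j$ is selected. Let $p^*=\pi_{a,c}(\cdot\mid\theta_{-j})$, which is $a$-strongly log-concave. Let $p$ be the law of the new value $\theta_j^+=\theta_j+u$ given $(\theta,\widetilde\theta)$. Define

$$A_j=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\theta_j\mid\theta_{-j})\,\|\,p^*\big),\qquad A_j'=\mathbb E\,\mathrm{KL}(p\|p^*).$$

The update does not change $\theta_{-j}$. The chain rule and convexity therefore give

$$K_{t+1}\le K_t-\frac1d\sum_j(A_j-A_j').\tag{F.1}$$

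Without clipping, (3.1) would be exactly the law of the displacement under $p^*$. Hence the derivative of $\log(p/p^*)$ is the mean amount removed by clipping. Since $a\ge\ell T$ and $\ell\ge512$, the clipping threshold satisfies $\sqrt{a-\mu}\ge4M$. In the notation of Appendix E, the unclipped slope has magnitude at most $|X_j|+T|u|$. With $\rho=\sqrt{2\ell/a}=M/T$, we obtain

$$\big|(\log(p/p^*))'(\theta_j+u)\big|\le\mathbb E_i|X_j''|+T(|u|-2\rho)_+.$$

By (I1),

$$A_j'\le\frac1a\mathbb E(X_j'')^2+\frac{T^2}a\,\mathbb E(|u|-2\rho)_+^2.\tag{F.2}$$

The right side is finite. Indeed, $\theta$ and $\widetilde\theta$ have finite second moments by (I2), $\theta_j+u_0$ is a Lipschitz function of $\widetilde\theta$, and $u-u_0$ has Gaussian tails by Appendix D.

Let $m$ be the mean of $p^*$. By (I2) and (A.2), every law $\nu$ on $\mathbb R$ satisfies

$$\mathbb E_\nu(|x-m|-\rho)_+^2\le\big(4\,\mathrm{KL}(\nu\|p^*)+8e^{-\ell}\big)/a.$$

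We also have $(|u|-2\rho)_+\le(|\theta_j-m|-\rho)_++(|\theta_j^+-m|-\rho)_+$. Applying the last display to the old and the new conditional law gives

$$\mathbb E(|u|-2\rho)_+^2\le(8A_j+8A_j'+32e^{-\ell})/a.$$

We substitute this into (F.2), use $T^2/a^2\le1/32$, and rearrange:

$$A_j'\le\tfrac12A_j+\tfrac2a\mathbb E(X_j'')^2+2e^{-\ell}.$$

The gradient of $U_{a,c}$ is $2a$-Lipschitz, so (I4) gives $\sum_jA_j\ge K_t/2$. By (E.1) and Lemma 4.1, $\sum_j\mathbb E(X_j'')^2\le8T(K_t+K_0+2\delta)$. Since $16T/a\le1/32$, inequality (F.1) implies

$$K_{t+1}\le\Big(1-\frac1{8d}\Big)K_t+\frac{K_0+2\delta}{32d}+2e^{-\ell}.$$

After $12d$ updates,

$$K_{12d}\le\big(e^{-3/2}+\tfrac14\big)K_0+\tfrac\delta2+16de^{-\ell}\le\tfrac12K_0+\delta.\qquad∎$$
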